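\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\MC}{MC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{prop}{Proposition}

\title{The Exact Regularizer and Memory Loss of Recurrent Dropout\\ for Gated Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dropout on recurrent connections is widely believed to destroy memory, but neither the penalty that it puts on a predictor nor the amount of memory that it removes has been known exactly. In this paper both are found for networks that are linear in the state, with arbitrary input-dependent gates and independent inputs. For width $n$ and dropout rate $p$, let $\kappa=n(1-p)/p$. The penalty is a Tikhonov-type ratio $\rho_y^2\rho_x^2/(\kappa-\rho_h^2)$ of output, input and recurrent gains, minimized over the minimal realizations of the predictor. For wide networks it behaves as the squared Hankel nuclear norm divided by $\kappa$. For a predictor of order at most $n$ with triangular gates, it is finite exactly when the time constants sum to less than $\kappa$. For all sufficiently wide networks the best memory capacity is within $3/4$ of $\sqrt{\kappa/2}$, whereas it is $(1-p)n$ if the mask is drawn once per sequence. The best recall of a single lag $k\le n$ equals $(1+k/\kappa)^{-k}$ as long as $k(k-1)\le\kappa$. It then changes to the asymptotic law $\kappa/(ek^2)$, which holds while $k=o(n)$. The last results follow from a trace inequality that is proved by complex interpolation.
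\end{abstract}

\section{Introduction}
\label{sec:intro}
A gated linear recurrent network of width $n$ is a triple $\theta=(A,b,C)$ of functions of the current input, with values in $\R^{n\times n}$, $\R^n$ and $\R^{Y\times n}$. It maps inputs $x(t)\in\R^X$ to outputs $y(t)\in\R^Y$ by
\begin{equation}
\label{eq:clean}
h(t+1)=A(x(t))h(t)+b(x(t)),\qquad y(t)=C(x(t))h(t).
\end{equation}
Constant $A$ and $C$ with linear $b$ give the classical linear recurrent network. A diagonal $A(x)$ is a forget gate that reads only the input, as in selective state-space models \cite{Gu2023}. Recurrent dropout multiplies the state by a fresh random mask at every step.

Dropout \cite{Srivastava2014} is standard on feedforward connections, but on recurrent ones it has been reported to erase long-term information. It was therefore confined to the non-recurrent connections in \cite{Zaremba2014} and moved to the cell update in \cite{Semeniuta2016}, while in \cite{Gal2016} one mask is kept for the whole sequence. These works leave two questions, which appear to be open even for constant $A$.

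First, which predictors does recurrent dropout favor? This is measured by the \emph{induced regularizer}: the smallest amount that dropout adds to the squared loss, among all networks that compute a given predictor. For one linear hidden layer it is a multiple of the squared nuclear norm \cite{Cavazza2018,Mianjy2018}, and for deep linear networks the same is true of its convex envelope \cite{Mianjy2019}. These results concern finitely many layers with separate weights, whereas recurrent weights act on infinitely many masks. Noise in recurrent networks has been treated by Gaussian and small-noise approximations \cite{Bayer2013,Lim2021}, and the learning dynamics of noisy linear ones are studied in \cite{Vastola2026}.

Second, how much memory does the best network lose? The closest results concern additive noise \cite{Jaeger2002,White2004,Ganguli2008,Guan2024}. In \cite{Ganguli2008} it was shown, for Fisher memory, that a delay line is optimal for a prescribed profile of signal amplification, that a limited dynamic range restricts the capacity to order $\sqrt n$, and that a divergent chain attains this order. This does not give the exact optimum under a power constraint, nor the best recall at a given lag.

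The approach taken here comes from Tikhonov regularization. Following \cite{Bishop1995,Wu1996}, Turkin \cite{Turkin2017} passed a perturbation through the Hadamard products of an LSTM unit and bounded the state perturbation by a multiple of the input perturbation plus a multiple of itself. Solving that inequality gave a time-independent regularizer of the form $\|W_{hy}\|^2\rho_x^2/(1-\rho_h^2)$, proposed as an alternative to dropout. The starting point below is that the same self-bounding step can be applied to dropout itself, where it becomes an identity once the units are suitably rescaled.

In this paper, that identity is used to answer both questions for the networks \eqref{eq:clean} with independent inputs. The induced regularizer is found for every width and rate (Proposition~\ref{prop:main}). The optimal recall is found for every nonincreasing weighting of the lags (Proposition~\ref{prop:capacity}) and for a single lag (Proposition~\ref{prop:lag}). The memory results also hold for power-limited additive noise.

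Several ingredients are borrowed. Covariance equations for multiplicative noise are standard in stochastic control \cite{Lu2002}. The rotation that equalizes the units is used for dropout in \cite{Mianjy2018} and, much earlier, for roundoff noise in digital filters \cite{Mullis1976,Hwang1977}. The latter works obtain the squared sum of the Hankel singular values in a model where the noise does not feed its own variance, which corresponds to the wide limit below.

Section~\ref{sec:pert} computes the output perturbation of a given network. Section~\ref{sec:reg} minimizes it over all networks with the same predictor. Section~\ref{sec:mem} determines the memory loss. Section~\ref{sec:learn} draws the consequences for training, and Section~\ref{sec:concl} summarizes the results and their limits.

\section{The Output Perturbation under Dropout}
\label{sec:pert}
The inputs $x(t)$, $t\in\mathbb Z$, are independent copies of a random vector $x$. The functions $A,b,C$ are square-integrable and continuous on the support of $x$, and all their arguments are taken in this support. The state is assumed to be centered, that is, $\E\, b(x)=0$.

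Let $0<p<1$. The mask entries $\xi_i(t)$ are independent of each other and of the data. They equal $0$ with probability $p$ and $1/(1-p)$ otherwise, so they have mean $1$ and variance $\gamma$, where
\begin{equation}
\gamma=\frac{p}{1-p},\qquad \kappa=\frac n\gamma .
\end{equation}
The network with dropout is
\begin{equation}
\label{eq:noisy}
z(t)=\xi(t)\odot\hat h(t),\qquad \hat h(t+1)=A(x(t))z(t)+b(x(t)),\qquad \hat y(t)=C(x(t))z(t).
\end{equation}

Write $\Diag M$ for the diagonal part of a symmetric matrix $M$ and $\preceq$ for the semidefinite order. Put
\begin{equation}
B=\E\, b(x)b(x)^T,\qquad \Phi(M)=\E\, A(x)MA(x)^T,\qquad \Psi(M)=\Phi(M+\gamma\Diag M).
\end{equation}
Both maps preserve the order, and $\Phi^j(M)\preceq\Psi^j(M)$ for $M\succeq0$. The network is called \emph{stable} if $\Psi^j(I)\to0$, which means that \eqref{eq:noisy} forgets its initial state in mean square. Then $\Psi^j$ and $\Phi^j$ tend to zero geometrically.

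A stable network is always considered in its stationary regime, obtained by unrolling \eqref{eq:clean} and \eqref{eq:noisy} into the infinite past. The terms of each resulting series are orthogonal because $\E\, b(x)=0$. Hence $h(t)$ and $\hat h(t)$ have mean zero and covariances
\begin{equation}
P_0=\sum_{j\ge0}\Phi^j(B),\qquad P=\sum_{j\ge0}\Psi^j(B),
\end{equation}
and $P$ is the only solution of $P=\Psi(P)+B$. The clean output is $y(t)=\sum_{j\ge1}f(x(t-j),\dots,x(t))$, where
\begin{equation}
\label{eq:kernel}
f(x_0,\dots,x_j)=C(x_j)A(x_{j-1})\cdots A(x_1)b(x_0).
\end{equation}
Conditioning $y(t)$ on the most recent inputs recovers each term, so $f$ will be identified with the predictor. Any triple that satisfies \eqref{eq:kernel} is a \emph{realization} of $f$.

The average of $\hat y(t)$ over the masks is $y(t)$. For every square-integrable target $y^\star(t)$, the dropout loss is therefore
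\begin{equation}
\label{eq:loss}
\E\|\hat y(t)-y^\star(t)\|^2=\MSE(\theta)+R(\theta),\qquad R(\theta)=\E\|\hat y(t)-y(t)\|^2 ,
\end{equation}
where $\MSE(\theta)=\E\|y(t)-y^\star(t)\|^2$ depends on $f$ only. The induced regularizer is
\begin{equation}
\Theta(f)=\inf\{R(\theta):\ \theta\text{ is a stable realization of $f$ of width }n\},\qquad \inf\emptyset=\infty .
\end{equation}
Let $\Phi^*(M)=\E\,A(x)^TMA(x)$, $\Gamma=\E\,C(x)^TC(x)$ and $Q=\sum_{j\ge0}\Phi^{*j}(\Gamma)$.

\begin{prop}
\label{prop:pert}
Let $\theta$ be stable and $N=\gamma\Diag P$. Then $z(t)$ has covariance $P+N$, and
\begin{equation}
\label{eq:self}
P=P_0+\sum_{j\ge1}\Phi^j(N),\qquad R(\theta)=\tr(QN).
\end{equation}
\end{prop}

\begin{proof}
The vector $e(t)=z(t)-\hat h(t)$ has covariance $N$. It has mean zero given the inputs and the earlier masks, so $z(t)$ has covariance $P+N$. Iterating $P=\Phi(P+N)+B$ gives the first identity.

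The difference $\delta(t)=z(t)-h(t)$ is independent of $x(t)$ and satisfies $\delta(t+1)=A(x(t))\delta(t)+e(t+1)$. Its covariance $\Delta$ thus solves $\Delta=\Phi(\Delta)+N$. Therefore $R(\theta)=\tr(\Gamma\Delta)=\sum_{j\ge0}\tr(\Gamma\Phi^j(N))=\tr(QN)$.
\end{proof}

Since $N$ is determined by $P$, the state covariance stands on both sides of \eqref{eq:self}. This loop has to be closed without loss to obtain $\Theta$.

\section{The Induced Regularizer}
\label{sec:reg}
For a realization of any dimension, let $A_{(j)}=A(x(j))\cdots A(x(1))$ and $A_{(0)}=I$. Its input, recurrent and output gains are defined by
\begin{align}
\rho_x^2&=\sum_{j\ge0}\E\|A_{(j)}b(x(0))\|^2=\tr P_0,\notag\\
\rho_h^2&=\sum_{j\ge1}\E\|A_{(j)}\|_F^2=\sum_{j\ge1}\tr\Phi^j(I),\label{eq:gains}\\
\rho_y^2&=\sum_{j\ge0}\E\|C(x(j+1))A_{(j)}\|_F^2=\tr Q.\notag
\end{align}
They do not involve the masks. If $\rho_h$ is finite, then $\Phi^j\to0$ and all three are finite.

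Let $A_w$ denote an arbitrary product, possibly empty, of values of $A$. A realization is \emph{minimal} if the vectors $A_wb(x)$ span the state space and no nonzero vector is annihilated by all $C(x)A_w$. As is classical \cite{Schutzenberger1961}, two minimal realizations of $f$ differ by a change of basis. Indeed, a linear combination of the vectors $A_wb(x)$ vanishes exactly when all its outputs vanish, and this depends on $f$ only. The common dimension is the \emph{order} of $f$.

\subsection{The lower bound of the output perturbation}

\begin{prop}
\label{prop:lower}
Let $\theta$ be a stable network of width $n$ with $B\ne0$.
\begin{enumerate}
\item[(a)] After deleting the units that are identically zero and rescaling the others, which changes neither $f$ nor $\hat y$, one has $N=I$ and $\tr P\le\kappa$.
\item[(b)] If $f\neq0$, then $f$ has a minimal realization of dimension at most $n$ with $\rho_x^2+\rho_h^2\le\kappa$ and $\rho_y^2\le R(\theta)$.
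\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $U$ be the coordinate subspace of the units with $P_{ii}>0$. It is the range of $P+N$. If $P_{ii}=0$, then $P=\Phi(P+N)+B$ shows that $b_i(x)=0$ and that the $i$th row of $A(x)$ vanishes on $U$. So $U$ is invariant and contains every $b(x)$, and the network can be restricted to it.

A diagonal change of basis commutes with the masks. The remaining $n'\le n$ units can therefore be scaled so that $P_{ii}=1/\gamma$. Then $N=I$ and $\tr P=n'/\gamma\le\kappa$.

(b) With $N=I$, the identities \eqref{eq:self} give
\begin{equation}
\label{eq:closed}
\rho_x^2+\rho_h^2=\tr P\le\kappa,\qquad \rho_y^2=R(\theta).
\end{equation}
Let $V$ be the span of all $A_wb(x)$, and let $V_0\subset V$ be the subspace annihilated by all $C(x)A_w$. Both are invariant under every $A(x)$. Let the columns of $J$ be an orthonormal basis of $V\cap V_0^\perp$, and put $(A',b',C')=(J^TAJ,J^Tb,CJ)$.

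For $v\in V$, the vector $v-JJ^Tv$ lies in $V_0$, so it is annihilated by $J^TA_w$ and by $C(x)A_w$. By induction on the length of $w$,
\[
A'_w=J^TA_wJ,\qquad A'_wb'=J^TA_wb,\qquad C'A'_w=CA_wJ,\qquad C'A'_wb'=CA_wb .
\]
Thus $(A',b',C')$ is a minimal realization of $f$, and no term of \eqref{eq:gains} has increased.
\end{proof}

\subsection{The upper bound of the output perturbation}

\begin{prop}
\label{prop:upper}
Suppose that a minimal realization of dimension $r\le n$ has $\rho_x^2+\rho_h^2=\kappa$. After padding it with zeros to width $n$ and making an orthogonal change of basis, one obtains a stable network with $N=I$ and $R=\rho_y^2$.
\end{prop}

\begin{proof}
Neither operation changes the gains. For the padded network define $\tilde P=P_0+\sum_{j\ge1}\Phi^j(I)$, so that $\tr\tilde P=\kappa$. By the Schur--Horn theorem, a real symmetric matrix has constant diagonal in some orthonormal basis. In such a basis $\gamma\Diag\tilde P=I$, and hence
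\begin{equation}
\label{eq:fixed}
\tilde P=\Phi(\tilde P+I)+B=\Psi(\tilde P)+B .
\end{equation}

It remains to check stability. Iterating \eqref{eq:fixed} gives $\sum_j\Psi^j(B)\preceq\tilde P$, so $\Psi^j(B)\to0$. By minimality, the range of $\sum_{l<r}\Phi^l(B)$ is the original $r$-dimensional state space. That space contains the range of every padded $A(x)$, and so the range of $\Psi(I)$. For some $c>0$ it follows that
\[
\Psi(I)\preceq c\sum_{l<r}\Phi^l(B)\preceq c\sum_{l<r}\Psi^l(B).
\]
Applying $\Psi^j$ shows that $\Psi^j(I)\to0$. Now \eqref{eq:fixed} gives $P=\tilde P$, so $N=I$ and $R=\tr Q=\rho_y^2$.
\end{proof}

\subsection{The regularizer and its domain}
Define the \emph{memory cost} $\tau(f)$ as the infimum of $\rho_h^2$ over the minimal realizations of $f$.

\begin{prop}
\label{prop:main}
Let $f\ne0$ have order $r$. Then $\Theta(f)<\infty$ if and only if $r\le n$ and $\tau(f)<\kappa$. In that case
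\begin{equation}
\label{eq:main}
\Theta(f)=\min\ \frac{\rho_y^2\,\rho_x^2}{\kappa-\rho_h^2},
\end{equation}
where the minimum is over the minimal realizations of $f$ with $\rho_h^2<\kappa$. In terms of any one minimal realization,
\begin{equation}
\label{eq:program}
\Theta(f)=\min_{M\succ0}\Bigl\{\tr(QM):\ \tr(P_0M^{-1})+\sum_{j\ge1}\tr\bigl(\Phi^j(M)M^{-1}\bigr)\le\kappa\Bigr\}.
\end{equation}
This program has a unique minimizer and no other local minimum.
\end{prop}

\begin{proof}
Replacing $(b,C)$ by $(cb,C/c)$ preserves $f$, $\rho_h$ and $\rho_x\rho_y$, and $\rho_x>0$ because $f\ne0$. The constraint $\rho_x^2+\rho_h^2\le\kappa$ can therefore be met by some $c$ exactly when $\rho_h^2<\kappa$. The smallest $\rho_y^2$ is then obtained when the constraint is an equality, and it is the ratio in \eqref{eq:main}. Propositions~\ref{prop:lower} and~\ref{prop:upper} now give the domain of $\Theta$ and the formula \eqref{eq:main} with an infimum.

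Every minimal realization has the form $(T^{-1}AT,T^{-1}b,CT)$. With $M=TT^T$, its squared gains $\rho_y^2,\rho_x^2,\rho_h^2$ are the three expressions in \eqref{eq:program}. Minimality gives $P_0\succ0$ and $Q\succ0$. So the feasible matrices with $\tr(QM)$ at most a given constant form a compact set, and the infimum is attained.

Any two distinct positive definite matrices are the endpoints of a curve $M(u)=Le^{uD}L^T$, $0\le u\le1$, with $L$ invertible and $D\neq0$ diagonal. Along it, the three expressions are nonnegative combinations of the functions
\[
e^{uD_{aa}},\qquad e^{-uD_{aa}},\qquad e^{u(D_{bb}-D_{aa})},
\]
respectively. The coefficients of the first one are the positive numbers $(L^TQL)_{aa}$. Thus the constraint is convex and the objective is strictly convex along the curve, which proves the last claim.
\end{proof}

The numerator and the denominator of \eqref{eq:main} can each be interpreted. Let $\|f\|_*$ be the sum of the square roots of the eigenvalues of $P_0Q$ in a minimal realization. This is the Hankel nuclear norm of $f$, and it does not depend on the basis. A realization with $P_0=Q$ is called \emph{balanced}; one exists because $P_0$ and $Q$ are positive definite.

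\begin{prop}
\label{prop:explicit}
Let $f\neq0$ have order $r$.
\begin{enumerate}
\item[(a)] Suppose that the matrices $A(x)$ of a minimal realization are simultaneously triangularizable over $\mathbb C$, with diagonal entries $\lambda_i(x)$, and that $a_i=\E|\lambda_i(x)|^2<1$ for all $i$. Then
\begin{equation}
\label{eq:tau}
\tau(f)=\sum_{i=1}^r\frac{a_i}{1-a_i}.
\end{equation}
\item[(b)] Suppose that $\Theta(f)<\infty$, and let $\tau_b$ be the value of $\rho_h^2$ in a balanced minimal realization. Then
\begin{equation}
\label{eq:sandwich}
\frac{\|f\|_*^2}{\kappa-\tau(f)}\le\Theta(f)\le\frac{\|f\|_*^2}{\kappa-\tau_b},
\end{equation}
where the upper bound requires $\tau_b<\kappa$. In particular, $\kappa\,\Theta(f)\to\|f\|_*^2$ as $n\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) In every minimal realization, the triangularizing basis can be made orthonormal by the Gram--Schmidt process without changing the diagonal entries. Keeping only the diagonal of $A_{(j)}$ gives $\E\|A_{(j)}\|_F^2\ge\sum_ia_i^j$. Summing over $j$ proves the lower bound.

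Conjugating the upper triangular form by $\diag(\varepsilon,\dots,\varepsilon^r)$ sends its off-diagonal entries to zero as $\varepsilon\to0$. The map $\Phi$ then converges to a map of spectral radius $\max_ia_i<1$, so $\rho_h^2$ converges to the right side of \eqref{eq:tau}.

These bases may be complex, and they correspond to Hermitian matrices $M=TT^*$. Since $A$ is real, $M$ and its complex conjugate $\overline M$ give the same value of $\rho_h^2$. The convexity argument of Proposition~\ref{prop:main} also holds for Hermitian matrices, so the midpoint of the curve from $M$ to $\overline M$ gives no larger value. This midpoint is the geometric mean of the two matrices, which is symmetric in its arguments \cite[Chapter~4]{Bhatia2007}. It is therefore real.

(b) The Cauchy--Schwarz inequality gives $\rho_x\rho_y=\|P_0^{1/2}\|_F\|Q^{1/2}\|_F\ge\|f\|_*$, with equality when $P_0=Q$. Both bounds now follow from \eqref{eq:main}.
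\end{proof}

Part (a) covers all constant, diagonal or commuting gates. For them, the time constants $a_i/(1-a_i)$ of the predictor must share a budget of $n(1-p)/p$, however the predictor is spread over the units.

As an example, let $x$ be a standardized scalar and $y(t)=\sum_{j\ge1}\sum_{i=1}^rc_i\lambda_i^{j-1}x(t-j)$, with $c_i>0$, distinct $\lambda_i\in(-1,1)$ and $r\le n$. The realization $A=\diag(\lambda_i)$, $b_i(x)=\sqrt{c_i}\,x$, $C_i=\sqrt{c_i}$ is balanced and has $\rho_h^2=\tau(f)$. Hence
\begin{equation}
\Theta(f)=\Bigl(\sum_i\frac{c_i}{1-\lambda_i^2}\Bigr)^2\Big/\Bigl(\kappa-\sum_i\frac{\lambda_i^2}{1-\lambda_i^2}\Bigr)
\end{equation}
if the denominator is positive, and $\Theta(f)=\infty$ otherwise. For $A=0$ and any input dimension, \eqref{eq:sandwich} reduces to the feedforward formula of \cite{Cavazza2018,Mianjy2018}.

\section{The Memory Loss}
\label{sec:mem}
From now on the input is a scalar with mean $0$ and variance $1$. Following \cite{Jaeger2002}, the recall at lag $k\ge1$ and the memory capacity are
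\begin{equation}
\label{eq:mk}
m_k=1-\min_{c\in\R^n}\E\bigl(c^Tz(t)-x(t-k)\bigr)^2,\qquad \MC=\sum_{k\ge1}m_k .
\end{equation}
A readout that depends on $x(t)$ does no better, because $x(t)$ is independent of $(z(t),x(t-k))$. Thus minimizing the dropout loss \eqref{eq:loss} for a target with components $\sqrt{w_k}\,x(t-k)$ amounts to maximizing $\sum_kw_km_k$.

\subsection{The reduction to a contraction}
Call a pair $F\in\R^{r\times r}$, $g\in\R^r$ \emph{admissible} if $r\le n$ and the eigenvalues of $FF^T+gg^T$ are
\begin{equation}
d_i^2=\frac{s_i}{1+s_i},\qquad\text{where } s_i\ge0,\quad\sum_is_i\le\kappa .
\end{equation}

Admissibility is preserved by \emph{compression}, the passage to $(J^TFJ,J^Tg)$ for a matrix $J$ with orthonormal columns. Indeed, the new matrix is at most $J^T(FF^T+gg^T)J$, so by Cauchy interlacing its $i$th largest eigenvalue is at most that of $FF^T+gg^T$. If the range of $J$ contains $g,Fg,\dots,F^{k-1}g$, then compression also preserves $\|F^{k-1}g\|$.

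\begin{prop}
\label{prop:reduce}
For every stable network of width $n$ there is an admissible pair with $m_k=\|F^{k-1}g\|^2$ for all $k$. Conversely, for every admissible pair there is a stable network of width $n$, with constant $A$ and linear $b$, such that $m_k\ge\|F^{k-1}g\|^2$ for all $k$.
\end{prop}

\begin{proof}
The cases $B=0$ and $g=0$ are trivial. Normalize the network by Proposition~\ref{prop:lower}(a), so that $z(t)$ has covariance $S=P+I$. Let $\bar A=\E A(x)$ and $v=\E[x\,b(x)]$. Since $\E z(t)=0$, equation \eqref{eq:noisy} gives $\E[z(t)x(t-k)]=\bar A^{k-1}v$. Least squares then gives $m_k=\|F^{k-1}g\|^2$ with
\[
F=S^{-1/2}\bar AS^{1/2},\qquad g=S^{-1/2}v .
\]
The Jensen and Cauchy--Schwarz inequalities give $\bar AS\bar A^T+vv^T\preceq\Phi(S)+B=P$. Hence $FF^T+gg^T\preceq P(P+I)^{-1}$, and the pair is admissible because $\tr P\le\kappa$.

Conversely, compress an admissible pair to the span of all $F^jg$. Put $Z=I-FF^T-gg^T\succ0$, and consider the minimal realization
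\[
A=Z^{-1/2}FZ^{1/2},\qquad b(x)=Z^{-1/2}g\,x,\qquad C=I .
\]
It satisfies $Z^{-1}=\Phi(Z^{-1})+B+I$. Since $\|F\|<1$, this gives
\[
Z^{-1}=P_0+\sum_{j\ge0}\Phi^j(I),\qquad \rho_x^2+\rho_h^2=\tr(Z^{-1}-I)=\sum_is_i\le\kappa .
\]
Multiply $b$ by $\beta\ge1$ to make the last inequality an equality, and apply Proposition~\ref{prop:upper}. In the coordinates of the realization, the masked state of the resulting network has covariance $\beta^2P_0+\sum_{j\ge0}\Phi^j(I)\preceq\beta^2Z^{-1}$. Its covariance with $x(t-k)$ is $\beta Z^{-1/2}F^{k-1}g$. Therefore $m_k\ge\|F^{k-1}g\|^2$.
\end{proof}

In particular, input-dependent gates cannot improve recall. The simplest admissible pair is the \emph{delay line} $g=d_1e_1$, $Fe_j=d_{j+1}e_{j+1}$ for $j<r$, $Fe_r=0$. For it, $\|F^{k-1}g\|^2=d_1^2\cdots d_k^2$ when $k\le r$.

\subsection{The upper bound of the memory capacity}

\begin{prop}
\label{prop:capacity}
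For all weights $w_1\ge w_2\ge\dots\ge0$, the maximum of $\sum_kw_km_k$ over the stable networks of width $n$ equals
\begin{equation}
\label{eq:weights}
\max\Bigl\{\sum_{k=1}^nw_k\prod_{j=1}^k\frac{s_j}{1+s_j}:\ s_j\ge0,\ \sum_{j=1}^ns_j\le\kappa\Bigr\}.
\end{equation}
Every stable network has $\MC\le\sqrt{\kappa/2}$. If $n\ge2/\gamma$, then some stable network has $\MC\ge\sqrt{\kappa/2}-3/4$.
\end{prop}

\begin{proof}
Delay lines and Proposition~\ref{prop:reduce} show that the value \eqref{eq:weights} is achieved. For the converse, take the admissible pair of a stable network. The matrix $K=[F\ \ g]$ has singular values $d_1\ge\dots\ge d_r$, all less than $1$. The matrices $H_k=\sum_{j<k}(F^jg)(F^jg)^T$ satisfy $H_0=0$ and $H_{k+1}=K(H_k\oplus1)K^T$. By induction they are at most $I$, so they increase to a limit with
\[
H=K(H\oplus1)K^T,\qquad H\preceq I .
\]
Let $\eta_1\ge\dots\ge\eta_r$ be the eigenvalues of $H$, and put $\eta_k=0$ for $k>r$. The eigenvalues of $H\oplus1$ are $1\ge\eta_1\ge\dots\ge\eta_r$.

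Horn's inequality states that the product of the $k$ largest singular values is submultiplicative \cite[Section~3.3]{Horn1991}. Applied to $K(H\oplus1)^{1/2}$, it gives
\[
\eta_1\cdots\eta_k\le(d_1^2\cdots d_k^2)\,(\eta_1\cdots\eta_{k-1}),\qquad k\le r.
\]
Hence $\eta_k\le d_1^2\cdots d_k^2$, trivially so if $\eta_k=0$. The matrix $H_k$ has rank at most $k$ and $H_k\preceq H$, so $m_1+\dots+m_k=\tr H_k\le\eta_1+\dots+\eta_k$. Summation by parts gives $\sum_kw_km_k\le\sum_kw_k\eta_k$, which is at most \eqref{eq:weights}.

Now take $w_k=1$, and put $\ell_0=1$ and $\ell_k=\prod_{j\le k}s_j/(1+s_j)$. Then $\ell_k=s_k(\ell_{k-1}-\ell_k)$, and the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_{k\ge1}\ell_k\Bigr)^2\le\Bigl(\sum_ks_k\Bigr)\sum_k\ell_k(\ell_{k-1}-\ell_k)\le\kappa\sum_k\frac{\ell_{k-1}^2-\ell_k^2}{2}\le\frac\kappa2 .
\]
For the lower bound, let $r$ be the largest integer with $r(r+1)/2\le\kappa$. Then $\sqrt{2\kappa}-3/2<r\le\sqrt{2\kappa}\le n$. The choice $s_k=r+1-k$ for $k\le r$ gives $\ell_k=1-k/(r+1)$, and these numbers sum to $r/2$.
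\end{proof}

\subsection{The upper bound of the recall at one lag}
The preceding argument does not apply to a single lag, because the network may neglect the other lags, and a delay line is in fact no longer always optimal. The following inequality takes the place of Horn's.

\begin{prop}
\label{prop:trace}
For all $F\in\R^{r\times r}$, $g\in\R^r$ and $k\ge1$,
\begin{equation}
\label{eq:trace}
k\,\|F^{k-1}g\|^2\le\tr\bigl[(FF^T+gg^T)^k\bigr].
\end{equation}
\end{prop}

\begin{proof}
Let $K_a=[F_a\ \ g_a]\in\mathbb C^{r\times(r+1)}$, $a\in\mathbb Z$, be a sequence with period $k$. Define
\[
\Lambda(K_1,\dots,K_k)=\bigl(F_{a+k-1}\cdots F_{a+1}g_a\bigr)_{a=1}^k\in\mathbb C^{rk}.
\]
First it is shown that, for each $j$,
\begin{equation}
\label{eq:vertex}
\|\Lambda(K_1,\dots,K_k)\|\le\|K_j\|_F\qquad\text{if }\|K_a\|\le1\text{ for all }a\not\equiv j\pmod k .
\end{equation}
By periodicity, the components may be indexed by $a=j-k+1,\dots,j$. The factors $F_l$ with $j<l\le a+k-1$ are contractions, so removing them does not decrease the norm of a component. Thus $\|\Lambda\|^2\le\tr G_j$, where
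\[
G_l=\sum_{a=j-k+1}^{l}(F_l\cdots F_{a+1}g_a)(F_l\cdots F_{a+1}g_a)^* .
\]
These matrices satisfy $G_{j-k}=0$ and $G_l=K_l(G_{l-1}\oplus1)K_l^*$. By induction $G_l\preceq I$ for $l<j$. Hence $\tr G_j\le\|K_j\|_F^2$, which is \eqref{eq:vertex}.

Now let $K=[F\ \ g]$ and $D=(KK^T)^{1/2}$. By continuity and homogeneity, it may be assumed that $D\succ0$ and $\tr D^{2k}=1$. Then $K=DV$ with $VV^T=I$. Consider the entire function
\[
\Omega(\zeta)=\Lambda(D^{k\zeta_1}V,\dots,D^{k\zeta_k}V),\qquad\zeta\in\mathbb C^k .
\]
It is bounded when $\operatorname{Re}\zeta$ is bounded. Let $\mathcal U$ be the set of $u\in\R^k$ such that $\|\Omega(\zeta)\|\le1$ whenever $\operatorname{Re}\zeta=u$.

The set $\mathcal U$ is convex. To see this, take $u,u'\in\mathcal U$ and $v\in\R^k$, and apply Hadamard's three-lines theorem to $\sigma\mapsto\Omega((1-\sigma)u+\sigma u'+iv)$ on the strip $0\le\operatorname{Re}\sigma\le1$.

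The set $\mathcal U$ also contains every coordinate vector $e_j$. Indeed, if $\operatorname{Re}\zeta=e_j$, then $D^{k\zeta_a}$ is unitary for $a\ne j$, while $\|D^{k\zeta_j}V\|_F^2=\tr D^{2k}=1$, so \eqref{eq:vertex} applies.

It follows that $(1/k,\dots,1/k)\in\mathcal U$. At this point $\Omega$ consists of $k$ copies of $F^{k-1}g$, which proves \eqref{eq:trace}.
\end{proof}

\begin{prop}
\label{prop:lag}
Let $m_k^\star$ be the supremum of $m_k$ over the stable networks of width $n$.
\begin{enumerate}
\item[(a)] If $k(k-1)\le\kappa$ and $k\le n$, then $m_k^\star=(1+k/\kappa)^{-k}$.
\item[(b)] If $k(k-1)>\kappa$, then $m_k^\star\le(1-1/k)^{k-1}\kappa/k^2$.
\item[(c)] If $k\ge\kappa+1$, then $e^{-1}\le k\,(1+1/\kappa)^k\,m_k^\star\le1$.
\item[(d)] If $p$ is fixed, $n\to\infty$ and $k=o(n)$, then
\begin{equation}
\label{eq:law}
m_k^\star=(1+o(1))\cdot
\begin{cases}
e^{-k^2/\kappa},& k^2\le\kappa,\\[2pt]
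\kappa/(ek^2),& k^2>\kappa.
\end{cases}
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Let $\omega(s)=(s/(1+s))^k$. Compress the admissible pair of a network to the span of $g,\dots,F^{k-1}g$, which has dimension at most $k$. Proposition~\ref{prop:trace} then gives
\begin{equation}
\label{eq:avg}
m_k\le\frac1k\sum_{i=1}^k\omega(s_i)\qquad\text{for some } s_i\ge0\text{ with }\sum_is_i\le\kappa .
\end{equation}
Differentiation shows that
\[
\Bigl(\log\frac{\omega(s)}{s}\Bigr)'=\frac{k-1-s}{s(1+s)},\qquad
\frac{\omega''(s)}{\omega(s)}=\frac{k(k-1-2s)}{s^2(1+s)^2}.
\]
So $\omega(s)/s$ increases up to $s=k-1$, and $\omega$ is concave beyond that point. Let $\bar\omega$ be linear from the origin to $(k-1,\omega(k-1))$ and equal to $\omega$ afterwards. It is an increasing concave majorant of $\omega$, and \eqref{eq:avg} gives $m_k\le\bar\omega(\kappa/k)$. This proves (b) and the upper bound in (a). The delay line with $s_1=\dots=s_k=\kappa/k$ attains the latter.

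In case (c), $\omega(s_i)\le s_i\,\omega(\kappa)/\kappa$, so \eqref{eq:avg} gives $m_k\le\omega(\kappa)/k$. For the lower bound take $r=1$, $d^2=\kappa/(1+\kappa)$, $F^2=d^2(1-1/k)$ and $g^2=d^2/k$. This pair gives $(1-1/k)^{k-1}\omega(\kappa)/k\ge\omega(\kappa)/(ek)$.

For (d), the two ranges of $k$ can be treated along separate subsequences. If $k(k-1)\le\kappa$, then $k\le n$ eventually, and (a) gives $\log m_k^\star=-k^2/\kappa+O(k^3/\kappa^2)$. Here $k^3/\kappa^2\to0$ and $k^2/\kappa\le1+o(1)$. Since the two branches of \eqref{eq:law} agree at $k^2=\kappa$, the claim follows.

If $k(k-1)>\kappa$, then $k\to\infty$, and (b) gives the upper bound. The lower bound is obtained by storing only a band of frequencies. Let $r$ be the largest odd integer not exceeding $\kappa/k$. Then $r\to\infty$, $r\sim\kappa/k$, $r<k$, and eventually $r\le n$. Fix $0<\varepsilon<1$, put $L=\lceil(1+\varepsilon)k\rceil$, and define $\alpha\in(0,1)$ by $\alpha^{2L}=\varepsilon$.

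Let $\mathcal V\subset\ell^2$ consist of the sequences $(\alpha^jq(2\pi j/L))_{j\ge1}$, where $q$ is a real trigonometric polynomial of degree at most $(r-1)/2$. This space has dimension $r$ and is invariant under the left shift. Choose an orthonormal basis of it, and let $v_j\in\R^r$ list the $j$th entries of the basis sequences. Invariance gives $v_{j+1}=F_0v_j$ for some matrix $F_0$. Orthonormality gives $\sum_jv_jv_j^T=I$, and hence $F_0F_0^T+v_1v_1^T=I$. Therefore $\sqrt{k/(k+1)}\,(F_0,v_1)$ is an admissible pair, with all $s_i=k$, and
\begin{equation}
\label{eq:band}
m_k^\star\ge e^{-1}\|v_k\|^2=e^{-1}\max_{0\ne u\in\mathcal V}\frac{u_k^2}{\|u\|^2}.
\end{equation}

Take $u_j=\alpha^{j-k}\chi(j-k)$, where
\[
\chi(l)=\frac1r\sum_{|a|\le(r-1)/2}e^{2\pi ial/L}=\frac{\sin(\pi rl/L)}{r\sin(\pi l/L)} .
\]
Then $u\in\mathcal V$ and $u_k=1$. The sum of $\chi^2$ over any $L$ consecutive integers is $L/r$, and $|\chi(l)|\le L/(2r\operatorname{dist}(l,L\mathbb Z))$.

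Split the sum $\|u\|^2=\sum_{l>-k}\alpha^{2l}\chi(l)^2$ at $l=-\varepsilon k$. The terms with $l\ge-\varepsilon k$, grouped in blocks of length $L$, contribute at most $\varepsilon^{-\varepsilon}(1-\varepsilon)^{-1}L/r$. There are at most $k$ other terms, and each has $\alpha^{2l}\le1/\varepsilon$ and $\operatorname{dist}(l,L\mathbb Z)\ge\varepsilon k$. Together they contribute at most $L^2/(4\varepsilon^3r^2k)=o(k/r)$. Thus \eqref{eq:band} gives
\[
\liminf\ \frac{ek^2}{\kappa}\,m_k^\star\ge\frac{(1-\varepsilon)\,\varepsilon^\varepsilon}{1+\varepsilon},
\]
and the right side tends to $1$ as $\varepsilon\to0$.
\end{proof}

The same results hold if dropout is replaced by independent centered additive noise of covariance $\sigma^2I$, under the power constraint $\E\|\hat h(t)\|^2\le\sigma^2\kappa$ and with stability meaning $\Phi^j(I)\to0$. After division by $\sigma$, such a network has $N=I$ and $\tr P\le\kappa$, which is all that the first half of Proposition~\ref{prop:reduce} uses. In the second half, padding with zeros suffices.

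\section{The Learning Procedure}
\label{sec:learn}
By \eqref{eq:loss} and Proposition~\ref{prop:main}, training a stable network of width $n$ with recurrent dropout has the same optimal value and the same optimal predictors as minimizing the deterministic objective
\begin{equation}
\label{eq:objective}
\mathcal L(\theta)=\MSE(\theta)+\frac{\rho_y^2(\theta)\,\rho_x^2(\theta)}{\kappa-\rho_h^2(\theta)},\qquad\text{s.t. }\rho_h^2(\theta)<\kappa ,
\end{equation}
over realizations of dimension at most $n$. Minimality need not be imposed, since the reduction in the proof of Proposition~\ref{prop:lower}(b) increases none of the gains. The penalty has the single parameter $\kappa$. By \eqref{eq:sandwich}, for a fixed predictor and large $\kappa$ it is close to a multiple of the squared Hankel nuclear norm. That norm has been used as an explicit penalty to make state-space models compressible \cite{Forgione2024,Schwerdtner2025}.

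The optimal networks of Proposition~\ref{prop:upper} mix the units, and mixing cannot be avoided. If the masked network itself has diagonal gates, then stability forces $\E A_{ii}(x)^2<1-p$. In the notation of Proposition~\ref{prop:reduce}, this gives
\[
m_k\le\|\bar A^{k-1}v\|^2\le(1-p)^{k-1}\tr P\le\kappa(1-p)^{k-1}.
\]
Since also $m_k\le1$, such a network has $\MC=O(\log n)$ for fixed $p$.

The other design choice is when to draw the mask. The next statement shows that the square-root law is caused by redrawing it.

\begin{prop}
\label{prop:tied}
Suppose that one mask $\xi(t)=\xi$ is used at all times, as in \cite{Gal2016}. Among the networks of width $n$ that have a square-integrable stationary state for every mask, the supremum of $\MC$ is $(1-p)n$.
\end{prop}

\begin{proof}
Letting the readout depend on $\xi$ can only increase each $m_k$. Given $\xi$, the inputs $x(t-k)$ are still orthonormal, and the coordinates of $z(t)$ span a space whose dimension is at most the number of retained units. By Bessel's inequality, the conditional capacity is at most this number. Its mean is $(1-p)n$.

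For the lower bound take $\lambda_i=1-\varepsilon^i$ with $0<\varepsilon<1$, $A=(1-p)\diag(\lambda_i)$ and $b_i(x)=\sqrt{1-\lambda_i^2}\,x$. Then $z_i(t)=\xi_iu_i(t)$, where $u_i(t)=\sqrt{1-\lambda_i^2}\sum_{k\ge1}\lambda_i^{k-1}x(t-k)$. The covariance $G$ of $u(t)$ has entries
\[
G_{ij}=\frac{\sqrt{(1-\lambda_i^2)(1-\lambda_j^2)}}{1-\lambda_i\lambda_j},
\]
and $G\to I$ as $\varepsilon\to0$. The covariance of $z(t)$ is $G+\gamma I$. Hence $\MC=\tr\bigl(G(G+\gamma I)^{-1}\bigr)\to n/(1+\gamma)=(1-p)n$.
\end{proof}

\section{Conclusion}
\label{sec:concl}
For gated linear networks with independent inputs, recurrent dropout induces exactly the Tikhonov-type regularizer \eqref{eq:main}. Its numerator is governed by the Hankel nuclear norm, and its denominator limits the memory cost of the predictor to less than $\kappa=n(1-p)/p$. The same identity determines the memory loss. The best capacity is about $\sqrt{\kappa/2}$, compared with $(1-p)n$ for a fixed mask. For a single lag, a delay line is exactly optimal up to about $\sqrt\kappa$, and beyond that point, for lags $o(n)$, it is asymptotically optimal to keep only a band of frequencies.

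The results concern the stationary squared loss and readouts that are linear in the state. They do not cover dependent inputs or gates that read the state, as in the full LSTM unit. Nonlinear recurrences can correct errors, and under additive noise they are known to exceed the square-root law \cite{Toyoizumi2012}. The optimal recall for general non-monotone weights on several lags also remains open.

\end{document}
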